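\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\textsc{Local}\xspace}
\newcommand{\CONGEST}{\textsc{Congest}\xspace}
\newcommand{\gen}{\textsc{GenerateSlack}\xspace}
\newcommand{\sct}{\textsc{SynchColorTrial}\xspace}
\newcommand{\slackcolor}{\textsc{SlackColor}\xspace}
\newcommand{\multitrial}{\textsc{MultiTrial}\xspace}
\newcommand{\swapcolor}{\textsc{SwapColor}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vsp}{V_{\mathrm{sparse}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Ultrafast Distributed Coloring of Graphs\\ of Nearly Logarithmic Degree}
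\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized distributed algorithm that $(\Delta+1)$-list colors every $n$-node graph of maximum degree $\Delta\ge\log^{1+1/\log^* n}n$ in $O(\log^* n)$ rounds of \CONGEST, with high probability. The best previous degree threshold, even in \LOCAL, was $\log^{2+\Omega(1)}n$, due to Halld\'orsson, Nolin and Tonoyan. The new threshold equals the best one known for coloring with $O(\Delta)$ colors. More generally, if $\Delta\ge K\log n$ for a large enough constant $K$, the algorithm takes $O(\log^* n+\log\log n/\log(\Delta/\log n))$ rounds. As in the earlier result, local computation is unrestricted.
\end{abstract}

\section{Introduction}

In the $(\Delta+1)$-list coloring problem, each node of a graph of maximum degree $\Delta$ holds a list of $\Delta+1$ colors and must choose one that no neighbor chooses. Coloring has been central to distributed computing since the work of Linial~\cite{Linial92}. On general $n$-node graphs, randomized algorithms solve the problem in $\poly(\log\log n)$ rounds~\cite{CLP20}, and they need $\Omega(\sqrt{\log\log n/\log\log\log n})$ rounds~\cite{BBD26}.

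Graphs of high degree are much easier. Halld\'orsson, Nolin and Tonoyan~\cite{HNT21} color them in $O(\log^* n)$ rounds of \CONGEST whenever $\Delta\ge\log^{2+\delta}n$ for a constant $\delta>0$. They leave open whether this threshold can be lowered, and they show that their construction of \emph{put-aside sets}, which is the bottleneck, is nearly optimal~\cite[Section~6.2]{HNT21}. To our knowledge the threshold has not been improved since, even in \LOCAL and even when all lists are equal.

With $O(\Delta)$ colors, on the other hand, $O(\log^* n)$ rounds suffice as soon as $\Delta\ge\log^{1+1/\log^* n}n$~\cite{SW10,HN21}. The thresholds known for the two problems are thus quadratically apart.

\paragraph{Our results}
We close this gap.

\begin{theorem}\label{thm:logstar}
If $\Delta\ge\log^{1+1/\log^* n}n$, then $(\Delta+1)$-list coloring can be solved with high probability in $O(\log^* n)$ rounds of \CONGEST. In particular, this holds if $\Delta\ge\log^{1+\delta}n$ for a constant $\delta>0$.
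\end{theorem}

Theorem~\ref{thm:logstar} is one point of a tradeoff that extends down to logarithmic degree.

\begin{theorem}\label{thm:tradeoff}
For every constant $\alpha\ge1$ there is a constant $K$ such that, if $\Delta\ge K\log n$, then $(\Delta+1)$-list coloring can be solved with probability at least $1-n^{-\alpha}$ in
\[
O\!\left(\log^* n+\frac{\log\log n}{\log(\Delta/\log n)}\right)
\]
rounds of \CONGEST. In particular, $O(\log\log n)$ rounds suffice for all $\Delta\ge K\log n$.
\end{theorem}

For degrees between $\log n$ and $\log^2 n$, the best published bounds that we know are those for general graphs. They are $\tilde O(\log^{5/3}\log n)$ rounds in \LOCAL~\cite{CLP20,GG24}, and $O(\log^3\log n)$ or $O(\log^5\log n)$ rounds in \CONGEST, depending on the size of the color space~\cite{HNT21,HNT22}. Like that of~\cite{HNT21}, our \CONGEST implementation uses a pseudorandom object that the nodes find by exhaustive local search.

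\paragraph{Our techniques}
We keep the first steps of~\cite{HNT21}. They color everything except a small part of each very dense subgraph. We finish those subgraphs by \emph{swaps}: an uncolored node takes the color of a neighbor, and the neighbor takes a new color. A swap requires spare colors at the neighbor and none at the uncolored node. It is therefore enough that \emph{many} nodes of each dense subgraph have spare colors. We prove that they do by weighting the edges between dense subgraphs with a fractional matching, which limits the influence of every single random choice. Section~\ref{sec:tech} gives a fuller overview.

\subsection{Related work}

Trying many colors per round is due to Schneider and Wattenhofer~\cite{SW10}. Elkin, Pettie and Su~\cite{EPS15} combined it with the spare colors that a random trial creates in sparse neighborhoods. Harris, Schneider and Su~\cite{HSS18} brought in the decomposition into sparse nodes and almost-cliques, and Chang, Li and Pettie~\cite{CLP20} used it to shatter the graph in $O(\log^*\Delta)$ rounds. The framework that we build on is from~\cite{HKMT21,HNT21}. It was later extended to $(\deg+1)$-list coloring, with $O(\log^* n)$ rounds for minimum degree $\log^7 n$~\cite{HKNT22,HNT22}. Algorithms with $O(\log^* n)$ rounds are also known for broadcast communication when $\Delta=\Omega(\log^3 n)$~\cite{FGHKN23}, and for fewer than $\Delta$ colors when $\Delta=\Omega(\log^{50}n)$~\cite{FHJM26}. For very small degrees, Fuchs and Kuhn~\cite{FK26} give a deterministic $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^* n)$ rounds.

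Recoloring inside almost-cliques is not new. Augmenting paths are used for distributed palette sparsification~\cite{FGHKN24} and for dynamic coloring~\cite{BRW24}. Closest to our swaps is the color donation of Flin, Halld\'orsson and Nolin~\cite{FHN24}. They use it to save bandwidth when coloring put-aside sets in cluster graphs of large polylogarithmic degree. We use the same move in place of put-aside sets, so we must handle swaps in different almost-cliques that conflict with each other.

\section{Preliminaries}

\subsection{The Model and Basic Notation}

The nodes of $G=(V,E)$ communicate with their neighbors in synchronous rounds, have private random bits, and may compute without restriction. Messages have $O(\log n)$ bits in \CONGEST and any length in \LOCAL. All nodes know $n$ and an upper bound $\Delta\le n$ on the degrees. Identifiers and colors have $O(\log n)$ bits; Section~\ref{sec:large} treats longer colors.

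Node $v$ has a list $L(v)$ of $\Delta+1$ colors, a neighborhood $N(v)$, and a closed neighborhood $N[v]=N(v)\cup\{v\}$. We write $m(S)$ for the number of edges inside a set $S$. Given the current partial coloring $\varphi$, the \emph{palette} $\Psi(v)$ consists of the colors of $L(v)$ that no neighbor holds, and $d^\circ(v)$ is the number of uncolored neighbors. Both are also defined for colored nodes, and then $\varphi(v)\in\Psi(v)$.

\textbf{Conventions.} We use the parameters
\[
\mu=\left\lfloor(\Delta/\ln n)^{1/40}\right\rfloor,\qquad
\tau=\Delta/\mu^{30},\qquad
\theta=\Delta/\mu^{33}\ \ge\ \mu^7\ln n .
\]
By taking $K$ large, we may assume that $\mu$ exceeds any given constant. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ never depend on $\mu$ or $K$. A probability is \emph{negligible} if it is $\exp(-\Omega(\mu\ln n))$, and \emph{with high probability} (w.h.p.) means with probability $1-n^{-\alpha}$ for a prescribed constant $\alpha$. Thus polynomially many events of negligible probability are all avoided w.h.p. When analyzing a step, we assume that the high-probability guarantees of the earlier steps hold.

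We also let every node \emph{read the random bits of its neighbors} at no cost. Lemma~\ref{lem:seeds} removes this assumption.

\subsection{Slack, Sparsity, \& Almost-Cliques}\label{sec:slack}

\begin{definition}[Sparsity and discrepancy]
The \emph{sparsity} and the \emph{discrepancy} of a node $v$ are
\[
\zeta_v=\frac1\Delta\left[\binom\Delta2-m(N(v))\right]
\qquad\text{and}\qquad
\eta_v=\frac1\Delta\sum_{u\in N(v)}|L(u)\setminus L(v)| .
\]
We put $\rho_v=\zeta_v+\eta_v$.
\end{definition}

All lists have the same size, so $|L(u)\setminus L(v)|=|L(v)\setminus L(u)|$. Since $\sum_{u\in N(v)}|N(u)\cap N(v)|=2m(N(v))=\Delta^2-\Delta(2\zeta_v+1)$, we have
\begin{equation}\label{eq:sums}
\sum_{u\in N(v)}\Bigl(|N(u)\setminus N(v)|+|N(v)\setminus N(u)|+|L(v)\setminus L(u)|\Bigr)=O\bigl(\Delta(\rho_v+1)\bigr).
\end{equation}

\begin{definition}[ACD \cite{HSS18,ACK19}]
Let $\eps=1/100$. An \emph{almost-clique decomposition} partitions $V$ into a set $\Vsp$ and \emph{almost-cliques}, such that $\zeta_v=\Omega(\Delta)$ for all $v\in\Vsp$, and every almost-clique $C$ has $|C|\le(1+\eps)\Delta$ and $|N(v)\cap C|\ge(1-\eps)\Delta$ for all $v\in C$.
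\end{definition}

Nodes outside $\Vsp$ are \emph{dense}. For $v\in C$, the neighbors outside $C$ are \emph{external}, and we put $e_v=|N(v)\setminus C|$ and $a_v=|C\setminus N[v]|$. Any two nodes of $C$ have at least $(1-3\eps)\Delta$ common neighbors in $C$. Hence sums and minima over $C$ can be computed and broadcast in $O(1)$ rounds.

\begin{lemma}[{\cite[Lemma 3]{HNT21}}]\label{lem:ea}
Every dense node $v$ satisfies $e_v+a_v=O(\zeta_v)$.
\end{lemma}

The next three lemmas are variants of known results~\cite{SW10,EPS15,CLP20,HKMT21,HNT21,HNT22}. We need them down to degree $K\log n$, so we prove them in Appendix~\ref{app:missing} and Section~\ref{sec:slackcolor}.

\begin{lemma}\label{lem:acd}
An almost-clique decomposition can be computed in $O(1)$ rounds, w.h.p.
\end{lemma}

A node \emph{tries} a color by announcing it, and \emph{keeps} it if no neighbor tries the same color. Spare colors come from the following standard step, whose sampling we split into two coins.

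\begin{algorithm}[H]
\caption{\gen}
\begin{algorithmic}[1]
\STATE Each node \emph{volunteers} with probability $1/2$.
\STATE Each volunteer, with probability $1/10$, tries a uniformly random color of its list.
\end{algorithmic}
\end{algorithm}

A node that tries no color is \emph{idle}. By the Chernoff bound, w.h.p.\ every neighborhood and every almost-clique contains at most $\Delta/10$ nodes that are not idle.

\begin{definition}[Slack]
The \emph{slack} $s_v$ of a node $v$, colored or not, is the value of $|\Psi(v)|-1-d^\circ(v)$ right after \gen.
\end{definition}

Equivalently, $s_v$ is $\Delta-|N(v)|$, plus the number of colored neighbors, minus the number of colors of $L(v)$ that they hold. So $0\le s_v\le\Delta$. We never change a color assigned by \gen, and therefore at all later times
\begin{equation}\label{eq:palette}
|\Psi(v)|\ \ge\ s_v+1+d^\circ(v).
\end{equation}

\begin{lemma}\label{lem:slack}
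W.h.p., every node $v$ satisfies $\rho_v=O(s_v+\mu\ln n)$.
\end{lemma}

\begin{lemma}\label{lem:slackcolor}
Consider a proper partial coloring that extends the one of \gen. Let $W$ be a set of uncolored nodes such that each $v\in W$ has $s_v\ge\theta$ and at most $\kappa s_v$ neighbors in $W$, for a known integer constant $\kappa$. There is an algorithm, \slackcolor, that colors $W$ in $O(\log^*\Delta+\log_\mu\Delta)$ rounds, w.h.p.
\end{lemma}

We analyze \gen by \emph{exposing the colors in order}: for each color $c$ in turn, we reveal who tries $c$. A node is \emph{fresh} if it has tried no earlier color, so idle nodes are always fresh. Given the history, the fresh nodes with $c$ in their lists try $c$ independently, each with probability in
\begin{equation}\label{eq:q}
\left[q,\ \frac1{9\Delta}\right],\qquad\text{where } q=\frac1{20(\Delta+1)} .
\end{equation}
The same bounds hold for a node that is known to be a volunteer.

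\subsection{Technical Introduction}\label{sec:tech}

\emph{The obstacle.}
Take an almost-clique whose nodes have sparsity and external degree about $\sqrt\Delta$. The probability that a given node gets no slack can only be bounded by about $\exp(-\sqrt\Delta)$. The alternative in~\cite{HNT21} is to leave a set uncolored in each almost-clique, with no edges between the sets. In general such sets cannot be much larger than $\sqrt\Delta$ either. Both approaches thus need $\Delta$ to be about $\log^2 n$.

\emph{Swaps.}
An uncolored node of an almost-clique can take the color of nearly any other member, provided that this member moves to a new color. It then has many options even if its palette has size one. We call the members that offer their colors \emph{helpers}. A helper needs enough slack to avoid the new colors of helpers in other almost-cliques.

\emph{Levels.}
Slack comes from external neighbors, and one outside node may be adjacent to many nodes of an almost-clique. The total slack of an almost-clique is therefore not concentrated. We weight the edges between almost-cliques by a fractional matching. Each outside node then has total weight at most one, and the \emph{weighted} slack is concentrated. The matching also assigns a level $i$ to each node, with at most $\mu^i$ external neighbors of the same or lower level. Many nodes get slack about $\mu^{i-2}$, which is enough if lower levels have priority and only a sample of the helpers is active.

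\emph{Uncoloring a few nodes.}
The helpers of one almost-clique also compete with each other for the few unused colors. This hurts the last nodes to be served when the helpers have little slack. In that case most nodes have low level, and we uncolor some of them to free up colors. Their low level ensures that they cause few conflicts later. Each stage of swaps then reduces our bound on the number of uncolored nodes by a factor $\mu$.

\smallskip
\textbf{Organization of the paper.}
Section~\ref{sec:main} states the algorithm and analyzes all steps but the last. Section~\ref{sec:swap} treats the swaps. Section~\ref{sec:congest} deals with message sizes and with \slackcolor, and Section~\ref{sec:refine} with low degrees. The appendices contain concentration bounds and the proofs of Lemmas~\ref{lem:acd} and~\ref{lem:slack}.

\section{Improved Randomized Coloring Algorithm}\label{sec:main}

\begin{algorithm}[H]
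\caption{$(\Delta+1)$-list coloring for $\Delta\ge K\log n$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute an almost-clique decomposition and the levels of the dense nodes.
\STATE \gen.
\STATE Each almost-clique $C$ elects as \emph{leader} $w_C$ a node of minimum slack.
\STATE \sct in each almost-clique.
\STATE \slackcolor on the uncolored nodes $v$ with $s_v\ge\theta$.\label{st:slackcolor}
\STATE \swapcolor.
\end{algorithmic}
\end{algorithm}

Let $s_C=s_{w_C}$, and call $C$ \emph{tight} if $s_C<\theta$. We will see that only tight almost-cliques contain uncolored nodes after step~\ref{st:slackcolor}.

\paragraph{Levels}
Let $F$ be the set of edges that join two different almost-cliques. We run the standard weight-raising procedure for fractional matchings on $F$ (see, e.g.,~\cite{GGKMR18}), with ratio $\mu$. The \emph{load} of a node is the total weight of its edges in $F$. For $i=\lceil\log_\mu\Delta\rceil,\dots,2,1$, do the following:
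\begin{enumerate}
\item Set the weight of every edge of $F$ whose ends both have no level yet to $\mu^{-i}$.
\item Give level $i$ to every dense node that has no level yet and has load at least $1/\mu$.
\end{enumerate}
The remaining dense nodes get level $0$. Each iteration takes one round. We write $\ell(u)$ for the level of $u$ and $\omega(uz)$ for the final weight of an edge.

\begin{lemma}\label{lem:levels}
Every edge $uz\in F$ has $\omega(uz)=\mu^{-\max\{\ell(u),\ell(z)\}}$. Every node has load at most $1$, and every node of positive level has load at least $1/\mu$.
\end{lemma}
\begin{proof}
The weight of an edge is last set in the iteration in which the first of its ends gets a level. This happens at the latest for $i=1$, when the edge alone has weight $1/\mu$. In the first iteration all loads are at most $1$. Later, a load changes only if it was below $1/\mu$, and it grows by a factor of at most $\mu$. Loads never decrease, which gives the last claim.
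\end{proof}

The level $\ell(C)$ of an almost-clique is the least $i$ such that at least half of $C$ has level at most $i$. Then at least half of $C$ also has level at least $\ell(C)$. Counting the nodes of each level gives $\ell(C)$ in $O(\log_\mu\Delta)$ rounds. Levels do not depend on \gen.

\paragraph{Generating Slack for Many Dense Nodes}
Lemma~\ref{lem:slack} says nothing about nodes with $\rho_v<\ln n$. The next lemma has no such restriction, and it is the source of our helpers.

\begin{lemma}\label{lem:many}
W.h.p., every tight almost-clique $C$ contains at least $2\Delta/\mu^2$ idle nodes $u$ with
\begin{equation}\label{eq:helper}
\ell(u)\ge\ell(C)\qquad\text{and}\qquad s_u+1\ge\mu^{\ell(u)-2}.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slack}, a tight almost-clique has a node $v$ with $\rho_v=O(\theta)$, and so $\rho_v\le\Delta/\mu$. Having such a node does not depend on \gen. We fix any $C$ with such a node $v$ and prove the conclusion for it.

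If $\ell(C)=0$, then half of $C$ has level $0$ and satisfies~\eqref{eq:helper}, and at most $\Delta/10$ of these nodes are not idle. So assume $\ell(C)\ge1$.

\emph{Choosing the candidates.}
Call a color \emph{common} if it is missing from the lists of at most $\eps\Delta$ nodes of $C$. By Lemma~\ref{lem:ea},
\[
\sum_{u\in C}|L(v)\setminus L(u)|\le\Delta\eta_v+(\Delta+1)a_v=O(\Delta^2/\mu).
\]
Hence all but $O(\Delta/\mu)$ colors of $L(v)$ are common, and all but $O(\Delta/\mu)$ nodes $u\in C$ have $|L(u)\setminus L(v)|\le\Delta/4$. It follows that at least $0.45\Delta$ nodes $u\in C$ have $\ell(u)\ge\ell(C)$ and at most $\Delta/2$ colors in $L(u)$ that are not common.

Reveal which nodes of $C$ volunteer, and let $U$ consist of the non-volunteers among these nodes. Except with negligible probability, $|U|\ge\Delta/5$ and $C$ has at least $0.45\Delta$ volunteers. Fix such an outcome. Let $F_U$ be the set of edges $uz\in F$ with $u\in U$, and let $X$ be its weight. By Lemma~\ref{lem:levels}, $\Delta/(5\mu)\le X\le|C|$.

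Let $\mathcal E$ be the event that at least $\Delta/3$ volunteers of $C$ are idle, and that the edges $uz\in F_U$ with $z$ idle have weight at least $X/2$. Each $z$ carries weight at most $1$. So the Chernoff bound shows that $\mathcal E$ fails with probability $\exp(-\Omega(\Delta/\mu))$.

\emph{The contribution of one color.}
An edge $uz\in F_U$ \emph{suits} a color $c\in L(z)$ if $c$ is common or $c\notin L(u)$. Every edge of $F_U$ suits at least $\Delta/2$ colors. An edge that suits $c$ is \emph{saved by $c$} if $z$ keeps $c$, and either $c\notin L(u)$ or some node of $N(u)\cap C$ keeps $c$.

Let $T_c$ be the weight of the edges $uz$ that suit $c$ and for which $z$ tries $c$. Let $G_c\le T_c$ be the weight of the edges saved by $c$. Put $W_c=G_c/2$ if $T_c\le2$, and $W_c=0$ otherwise. Then $W_c\in[0,1]$, and $W_c$ is determined by who tries $c$.

Expose the colors in order. Fix the history before $c$, and an edge $uz$ that suits $c$ and has $z$ fresh. Let $y\in(N(u)\cap C)\setminus N(z)$ be a fresh volunteer with $c\in L(y)$. Consider the event that
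\begin{itemize}
\item both $y$ and $z$ try $c$,
\item no other node of $C\cup N(y)\cup N(z)$ tries $c$, and
\item the nodes other than $z$ contribute at most $1$ to $T_c$.
\end{itemize}
On this event $uz$ is saved by $c$, and $T_c\le2$ because $z$ has load at most $1$. By~\eqref{eq:q}, the first condition has probability at least $q^2$, and it is independent of the other two. The second fails with probability at most $(3+\eps)/9$. By Markov's inequality, the third fails with probability at most $X/(9\Delta)\le(1+\eps)/9$. So the event has probability at least $q^2/2$. The events for different $y$ are disjoint. If $c\notin L(u)$, we omit $y$ and get probability at least $q/2$ in the same way.

\emph{Summing over the colors.}
On $\mathcal E$, each common color has at least $\Delta/3-4\eps\Delta\ge\Delta/4$ choices of $y$. Indeed, at most $2\eps\Delta$ nodes of $C$ lie outside $N(u)$, at most $\eps\Delta$ lie in $N(z)$, and at most $\eps\Delta$ lack the color. So on $\mathcal E$, every edge $uz$ with $z$ idle contributes $\Omega(\omega(uz)/\Delta)$ to $\E[W_c\mid\text{history}]$ for each color $c$ that it suits. Thus on $\mathcal E$,
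\[
\sum_c\E[W_c\mid\text{history}]\ \ge\ \frac X2\cdot\frac\Delta2\cdot\Omega(1/\Delta)=\Omega(\Delta/\mu).
\]
By Lemma~\ref{lem:martingale}, except with negligible probability, the saved edges have total weight $\Omega(\Delta/\mu)$.

Each $u\in U$ has load at most $1$. So at least $\Omega(\Delta/\mu)-|C|/\mu^2\ge2\Delta/\mu^2$ nodes $u\in U$ have saved edges of weight at least $\mu^{-2}$ in total. An edge at $u$ weighs at most $\mu^{-\ell(u)}$, so such a node has at least $\mu^{\ell(u)-2}$ saved edges. Their other ends are colored, and uncoloring all of them would not change $\Psi(u)$. Hence $s_u\ge\mu^{\ell(u)-2}$.
\end{proof}

\paragraph{Internal Degree Reduction}
We use the \sct of~\cite{HNT21}. The leader $w_C$ picks a uniformly random injection from its uncolored neighbors in $C$ into $\Psi(w_C)$, which exists by~\eqref{eq:palette}. It offers each such neighbor $u$ its image, and $u$ tries the offer if it lies in $\Psi(u)$.

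\begin{lemma}\label{lem:sct}
W.h.p., every almost-clique $C$ has $O(s_C+\mu\ln n)$ uncolored nodes after \sct.
\end{lemma}
\begin{proof}
Let $w=w_C$ and $M=|\Psi(w)|\ge\Delta/2$. Fix the offers made outside $C$. Call a pair $(u,c)$ with $c\in\Psi(w)$ \emph{bad} if $u$ would stay uncolored when offered $c$. In that case $c\notin L(u)$, or $c$ is held by a node of $N(u)\setminus N(w)$, or $c$ is tried by an external neighbor of $u$. An external neighbor of $u$ lies in $N(u)\setminus N(w)$ or is an external neighbor of $w$. So $u$ is in at most $|L(w)\setminus L(u)|+|N(u)\setminus N(w)|+e_w$ bad pairs. By~\eqref{eq:sums} and Lemma~\ref{lem:ea}, the number of bad pairs is $B=O(\Delta(\rho_w+1))$.

The injection contains $t\le M$ given pairs with probability at most $(M-t)!/M!\le(e/M)^t$. It therefore contains at least $t$ bad pairs with probability at most $(e^2B/(Mt))^t$. This is negligible for $t=\lceil e^3B/M+\mu\ln n\rceil$. At most $a_w+1$ uncolored nodes of $C$ receive no offer. Thus $O(\rho_w+\mu\ln n)$ nodes remain, and Lemma~\ref{lem:slack} gives the claim.
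\end{proof}

\paragraph{The Main Result}
The last step is covered by the following lemma, which we prove in Section~\ref{sec:swap}.

\begin{lemma}\label{lem:swap}
Suppose that after step~\ref{st:slackcolor} every uncolored node $v$ is dense and has $s_v<\theta$. Then \swapcolor produces a proper list coloring of $G$ in $O(\log_\mu\Delta)$ rounds, w.h.p.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:logstar} and~\ref{thm:tradeoff}]
By Lemma~\ref{lem:slack}, every $v\in\Vsp$ has $s_v=\Omega(\Delta)$. So it has $s_v\ge\theta$ and degree $O(s_v)$. Now let $v\in C$ have $s_v\ge\theta$. By Lemma~\ref{lem:sct} and the choice of the leader, it has $O(s_C+\mu\ln n)=O(s_v)$ uncolored neighbors in $C$ before step~\ref{st:slackcolor}. By Lemmas~\ref{lem:ea} and~\ref{lem:slack}, it has $O(s_v)$ external neighbors. Lemma~\ref{lem:slackcolor} thus applies in step~\ref{st:slackcolor}, and Lemma~\ref{lem:swap} completes the coloring. Lemma~\ref{lem:seeds} turns the algorithm into one for \CONGEST.

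The number of rounds is $O(\log^*\Delta+\log_\mu\Delta)$, and
\[
\log_\mu\Delta=O\!\left(\frac{\log\Delta}{\log(\Delta/\log n)}\right)=O\!\left(1+\frac{\log\log n}{\log(\Delta/\log n)}\right).
\]
This proves Theorem~\ref{thm:tradeoff}. In Theorem~\ref{thm:logstar} we have $\log(\Delta/\log n)\ge\log\log n/\log^* n$. This tends to infinity, so Theorem~\ref{thm:tradeoff} applies for large $n$ and gives $O(\log^* n)$ rounds. For bounded $n$, greedy coloring takes $O(1)$ rounds.
\end{proof}

\section{Completing the Coloring by Swaps}\label{sec:swap}

\subsection{Typical Nodes and Helpers}

Let $C$ be a tight almost-clique with leader $w$. Then $\rho_w=O(\theta)$, and \sct left $O(\theta)$ nodes of $C$ uncolored. Let $S_C$ be the set of nodes of $C$ that it colored. These nodes are neighbors of $w$. They received distinct colors from $L(w)$, and \gen gave none of these colors to a neighbor of $w$.

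\begin{definition}
For $v\in C$, let $f_v$ be the number of neighbors in $S_C$ to which \sct gave a color outside $L(v)$. The node $v$ is \emph{typical} if $a_v+e_v+f_v\le\tau$. A \emph{helper} is a typical node of $S_C$ that satisfies~\eqref{eq:helper}.
\end{definition}

Both properties are fixed before \swapcolor starts. A node can check them once it knows $|C|$ and $\ell(C)$.

\begin{lemma}\label{lem:typical}
Let $C$ be tight.
\begin{enumerate}
\item[(a)] Every $v\in C$ with $s_v<\theta$ is typical.
\item[(b)] All but $O(\Delta/\mu^3)$ nodes of $C$ are typical.
\item[(c)] $C$ has at least $\Delta/\mu^2$ helpers.
\end{enumerate}
\end{lemma}
\begin{proof}
The colors of $S_C$ are distinct, so $f_v\le|L(w)\setminus L(v)|$.

(a) We have $\rho_v=O(\theta)$, and so $a_v+e_v=O(\theta)$. Average the inequality $|L(w)\setminus L(v)|\le|L(w)\setminus L(u)|+|L(u)\setminus L(v)|$ over the at least $\Delta/2$ common neighbors $u$ of $v$ and $w$. This gives $f_v\le2\eta_w+2\eta_v=O(\theta)$. As $\tau=\mu^3\theta$, the node is typical.

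(b) For $v\in N(w)\cap C$ we have $a_v\le a_w+|N(w)\setminus N(v)|$ and $e_v\le e_w+|N(v)\setminus N(w)|$. By~\eqref{eq:sums}, the sum of $a_v+e_v+f_v$ over these nodes is $O(\Delta\theta)$. So $O(\Delta\theta/\tau)=O(\Delta/\mu^3)$ of them are not typical. Only $O(\theta)$ nodes of $C$ lie outside $N(w)$.

(c) Among the nodes given by Lemma~\ref{lem:many}, $O(\theta)$ lie outside $S_C$ and $O(\Delta/\mu^3)$ are not typical.
\end{proof}

\subsection{The Procedure}

\swapcolor runs stages $j=J,J-1,\dots,0$, where $J=\lceil\log_\mu\tau\rceil$. In stage $j$ we write $k=\mu^j$, so $k\le\mu\tau$. The nodes that are uncolored at the start of the stage are its \emph{clients}. We order all clients by \emph{decreasing} level, breaking ties by identifier. A node of $S_C$ is \emph{intact} until it is first uncolored or recolored.

\begin{algorithm}[H]
\caption{Stage $j$ of \swapcolor, in every tight almost-clique $C$}\label{alg:stage}
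\begin{algorithmic}[1]
\STATE If $\ell(C)\le j$, the leader uncolors a set $P_C$ of $k-1$ intact typical nodes of level at most $j$. Otherwise $P_C=\emptyset$. All palettes are updated.\label{st:pad}
\STATE Each intact helper $u$ with $|\Psi(u)|\ge2$ becomes \emph{active} with probability $p=\mu^{-6}$. If active, it announces a uniformly random color $\psi_u\in\Psi(u)\setminus\{\varphi(u)\}$. It is then \emph{ready} unless an external neighbor of level at most $\ell(u)$ announces the same color.\label{st:announce}
\STATE Each client \emph{claims} each color of the color space independently with probability $r=1/(\mu^{13}k)$.
\STATE An intact helper $u\in C$ is \emph{usable} for a client $v\in C$ if $u\in N(v)$, $\varphi(u)\in L(v)$, no other neighbor of $v$ holds $\varphi(u)$, and no external neighbor of $v$ announced $\varphi(u)$. The client sends a \emph{request} to each usable $u$ such that $v$ claims $\varphi(u)$ and no earlier client among its external neighbors does.
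\STATE Each ready helper $u$ that got a request forwards to $w_C$ the one of the earliest client, together with its \emph{pair} $\{\varphi(u),\psi_u\}$.
\STATE The leader goes through the clients in order. For each it \emph{accepts}, if possible, one forwarded request whose pair is disjoint from all pairs accepted so far, choosing by identifier.
\STATE For each accepted request from $v$ to $u$, node $v$ takes the color $\varphi(u)$ and node $u$ takes $\psi_u$.
\end{algorithmic}
\end{algorithm}

Among helpers, lower levels have priority, whereas among clients, higher levels do. A stage takes $O(1)$ rounds. Claims are read from the random bits of neighbors, a request consists of an identifier and a level, and all nodes of $S_C$ are adjacent to the leader.

\begin{lemma}\label{lem:proper}
A stage turns a proper partial list coloring into a proper partial list coloring.
\end{lemma}
\begin{proof}
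Every new color lies in the list of the node that takes it. It differs from the colors of the neighbors that do not change, because $\psi_u\in\Psi(u)$ and because requests go to usable helpers. Inside an almost-clique, all new colors are distinct, since the accepted pairs are disjoint.

It remains to consider an edge between two almost-cliques whose ends both take new colors. If both ends are helpers and announced the same color, then an end of maximum level is not ready. If one end is a client and the other a helper, the client avoids the announced color by the definition of usable. If both ends are clients, the later one avoids all colors claimed by the earlier one.
\end{proof}

We maintain the following invariant at the start of stage $j$.
\begin{quote}
$(\mathrm I_j)$\quad Every client is a typical node of a tight almost-clique. Every almost-clique has at most $2\mu^{j+1}$ clients. Every client has at most $2\mu^{j+1}$ earlier clients among its external neighbors.
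\end{quote}
The invariant holds for $j=J$. The clients are then typical by Lemma~\ref{lem:typical}(a), there are $O(\theta)$ of them in each almost-clique, and $e_v\le\tau\le\mu^J$.

\subsection{Analysis of a Stage}

Assume that the invariant held in stages $J,\dots,j$. We first record three counts for a tight almost-clique $C$ with leader $w$.

First, at most $3\mu^{i+1}$ nodes of $S_C$ cease to be intact in stage $i$, so $O(\mu^2\tau)$ do in total. If $\ell(C)\le j$, then half of $C$ has level at most $j$. At most $\Delta/10+O(\theta)$ nodes of $C$ lie outside $S_C$. With Lemma~\ref{lem:typical}(b), this leaves at least $\Delta/4\ge k$ candidates for $P_C$, so step~\ref{st:pad} can be carried out.

Second, for every client $v\in C$ and whatever colors are announced,
\begin{equation}\label{eq:usable}
\text{all but $O(\mu^2\tau)$ helpers of $C$ are intact and usable for $v$.}
\end{equation}
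To see this, recall that intact helpers have distinct colors. At most $a_v+f_v$ of them are not adjacent to $v$ or have a color outside $L(v)$. At most $2e_v$ have a color that an external neighbor of $v$ holds or announces. Finally, let $y\in C$ hold the color of an intact helper other than $y$. Then $y\notin N(w)$, or $y$ was uncolored after \sct, or $y$ is a node of $S_C$ that is no longer intact. There are $O(\mu^2\tau)$ such nodes, and each rules out one helper.

Third, a set of at most $2\Delta$ nodes has at most
\begin{equation}\label{eq:subsets}
\bigl(e\mu^{28}\bigr)^{2\mu^2\tau}\le\exp(\Delta/\mu^{27})
\end{equation}
subsets of size at most $2\mu^2\tau$. Both $k$ and the number of clients in $C$ are at most $2\mu^2\tau$.

The next lemma shows that every client has many options, whichever helpers have served the clients before it.

\begin{lemma}\label{lem:options}
Let $h=\Delta/\mu^{11}$. W.h.p., the following holds after step~\ref{st:announce} for every almost-clique $C$ with $t\ge1$ clients, every client $v\in C$, and every set $Y$ of at most $t-1$ active helpers of $C$. At least $h$ ready helpers are usable for $v$ and have a pair disjoint from $Z_Y=\bigcup_{y\in Y}\{\varphi(y),\psi_y\}$.
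\end{lemma}
\begin{proof}
Reveal the choices of step~\ref{st:announce} outside $C$. They determine which helpers are usable. By Lemma~\ref{lem:levels}, the weight of the edges of $F$ from $C$ to active nodes outside $C$ is a sum of independent variables in $[0,1]$, with mean at most $p|C|$. Except with negligible probability it is at most $2p\Delta$. Fix such an outcome.

Then all but $2p\Delta\mu^3=2\Delta/\mu^3$ nodes $u\in C$ carry at most $\mu^{-3}$ of this weight. An edge from $u$ to a node of level at most $\ell(u)$ weighs $\mu^{-\ell(u)}$. So each of these nodes satisfies:
\begin{enumerate}
\item[(i)] $u$ has at most $\mu^{\ell(u)-3}$ active external neighbors of level at most $\ell(u)$.
\end{enumerate}

Fix $v$ and a set $Y$ of at most $t-1$ intact helpers of $C$. Reveal the choices of the nodes of $Y$, and assume that they are all active. Let $T$ be the union of $Y$, $P_C$ and the clients of $C$. It consists of at most $5\mu k$ nodes, all typical, so there are at most $5\mu k\tau$ non-edges between $T$ and $C\setminus T$. Hence all but $5\mu^3\tau$ nodes $u\in C\setminus T$ satisfy:
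\begin{enumerate}
\item[(ii)] $u$ has at most $k/\mu^2$ non-neighbors in $T$.
\end{enumerate}

Let $H$ be the set of intact helpers $u$ that are usable for $v$, have $\varphi(u)\notin Z_Y$, and satisfy (i) and (ii). It is disjoint from $T$. By Lemma~\ref{lem:typical}(c) and~\eqref{eq:usable},
\[
|H|\ \ge\ \Delta/\mu^2-2\Delta/\mu^3-O(\mu^3\tau)\ \ge\ \Delta/(2\mu^2).
\]

Consider $u\in H$ and put $\sigma=s_u+1+|P_C|$. By~\eqref{eq:helper}, $\sigma\ge\mu^{\ell(u)-2}$. We also have $\sigma\ge k/\mu$: if $\ell(C)\le j$, then $|P_C|=k-1$, and otherwise $\ell(u)\ge\ell(C)\ge j+1$. So the bounds in (i) and (ii) are both at most $\sigma/\mu$, and $t\le2\mu k\le2\mu^2\sigma$.

Let $n_1$ and $n_2$ be the numbers of non-neighbors of $u$ in $T\setminus Y$ and in $Y$. The nodes of $T\setminus Y$ are uncolored. By~\eqref{eq:palette}, the set $R=\Psi(u)\setminus\{\varphi(u)\}$ has size
\[
|R|\ \ge\ s_u+t+|P_C|-n_1\ =\ \sigma+(t-1)-n_1 .
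\]
Call a color of $R$ \emph{blocked} if it lies in $Z_Y$ or is announced by an external neighbor of level at most $\ell(u)$. For $y\in Y$, the color $\varphi(y)$ can lie in $R$ only if $y\notin N(u)$. So at most $(t-1)+n_2+\sigma/\mu$ colors are blocked. As $n_1+n_2\le\sigma/\mu$, at least $\sigma-2\sigma/\mu\ge\sigma/2$ colors of $R$ are unblocked, and at most $t+\sigma/2$ are blocked. In particular $R\ne\emptyset$. Therefore $u$ becomes active and announces an unblocked color with probability at least
\[
p\cdot\frac{\sigma/2}{t+\sigma}\ \ge\ \frac{1}{6\mu^8}.
\]
In that case $u$ is ready and its pair is disjoint from $Z_Y$.

These events are independent for different $u\in H$, and at least $\Delta/(12\mu^{10})$ of them occur in expectation. Fewer than $h$ occur with probability $\exp(-\Omega(\Delta/\mu^{10}))$. By~\eqref{eq:subsets}, this stays negligible after a union bound over $Y$.
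\end{proof}

\begin{lemma}\label{lem:progress}
W.h.p., fewer than $k$ clients of stage $j$ stay uncolored in each almost-clique and in each neighborhood.
\end{lemma}
\begin{proof}
Fix an outcome of step~\ref{st:announce} that satisfies Lemma~\ref{lem:options}. The \emph{rivals} of a client $v\in C$ are the earlier clients that lie in $C$ or are external neighbors of $v$. By $(\mathrm I_j)$ there are at most $4\mu k$ of them. Call $v$ \emph{crowded} if its rivals claim the colors of more than $h/2$ intact helpers of $C$. There are at most $\Delta$ such colors, and each is claimed by some rival independently, with probability at most $4\mu kr=4/\mu^{12}$. So $v$ is crowded with probability $\exp(-\Omega(h))$, which is negligible.

Let $X_v=1$ if $v$ is not crowded but stays uncolored, and $X_v=0$ otherwise. Reveal the claims client by client, in order. The claims of later clients have no effect on which requests of $v$ are sent, forwarded or accepted. So $X_v$ is determined once the claims of $v$ are revealed.

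Just before that, we know whether $v$ is crowded. We also know the set $Y$ of helpers accepted for the earlier clients of $C$, and $|Y|\le t-1$. Suppose that $v$ is not crowded. Then at least $h/2$ of the helpers that Lemma~\ref{lem:options} gives for $v$ and $Y$ have a color that no rival claims. If $v$ claims the color of one of them, then $v$ is the earliest client to send it a request. That request is forwarded and can be accepted, so $v$ gets colored. Hence, given all earlier claims,
\[
\Pr[X_v=1]\le(1-r)^{h/2}\le\exp\!\left(-\frac{\Delta}{2\mu^{24}k}\right).
\]
Any $k$ given clients therefore all have $X_v=1$ with probability at most $\exp(-\Delta/(2\mu^{24}))$. By~\eqref{eq:subsets}, this stays negligible after a union bound over the $k$-subsets of an almost-clique or a neighborhood.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $j\ge1$. We show that $(\mathrm I_{j-1})$ holds after stage $j$. The uncolored nodes are the clients that failed and the nodes of $P=\bigcup_C P_C$. All of them are typical, and by Lemma~\ref{lem:progress} each almost-clique contains fewer than $2k=2\mu^j$ of them.

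Let $v$ be one of these nodes. It has fewer than $k$ failed clients as neighbors. Suppose that it has an earlier external neighbor in $P$. Nodes of $P$ have level at most $j$, and the order is by decreasing level, so $\ell(v)\le j$. Every edge of $F$ from $v$ to $P$ then weighs at least $\mu^{-j}$. The load of $v$ is at most $1$, so there are at most $k$ such edges. This proves $(\mathrm I_{j-1})$.

In stage $0$ we have $k=1$. So $P=\emptyset$, and by Lemma~\ref{lem:progress} no client fails. All nodes are then colored, and the coloring is proper by Lemma~\ref{lem:proper}. There are $J+1=O(\log_\mu\Delta)$ stages.
\end{proof}

\section{CONGEST Implementation}\label{sec:congest}

\subsection{Sharing Random Bits with Neighbors}

All messages of our algorithm have $O(\log n)$ bits. It remains to justify that nodes may read the random bits of their neighbors. The argument follows Newman's theorem~\cite{Newman91}, as do the representative sets and hash functions of~\cite{HN21,HNT21}. We apply it once to the whole algorithm.

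\begin{lemma}\label{lem:seeds}
Let $\mathcal A$ be a $T$-round algorithm with $O(\log n)$-bit messages, in which each node has an independent finite random tape that its neighbors can read. Suppose that for given $n$ and $\Delta$ there are $2^{\poly(n)}$ inputs, and that $\mathcal A$ fails on each with probability at most $\pi=1/\poly(n)$. Then there is a $(T+O(1))$-round \CONGEST algorithm that fails with probability at most $3\pi$.
\end{lemma}
\begin{proof}
Consider a table that holds one tape for each identifier and each \emph{seed} in $\mathbb Z_M$. Each node draws a uniform seed and sends it, with its identifier, to its neighbors. The nodes then run $\mathcal A$ with the tapes from the table. We show that a table of independent random tapes works for some $M=\poly(n)$.

Fix an input. Let $f$ be the failure probability over the seeds, as a function of the table. For a seed vector $x\in\mathbb Z_M^V$, let $N_x$ be the number of $i\in\mathbb Z_M$ for which the seeds $x+(i,\dots,i)$ lead to failure. These $M$ executions use disjoint entries of the table, so $\E[2^{N_x}]\le(1+\pi)^M\le e^{\pi M}$. Since $Mf$ is the average of $N_x$ over $x$, convexity gives $\E[2^{Mf}]\le e^{\pi M}$. By Markov's inequality,
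\[
\Pr[f\ge3\pi]\le(e/8)^{\pi M}<2^{-\pi M}.
\]
For a large enough $M=\poly(n)$, a union bound gives a table that works for all inputs. Every node computes the lexicographically first such table.
\end{proof}

Our algorithm makes a bounded number of random choices, with rational probabilities from a finite set, so finite tapes suffice. If a guarantee of the analysis fails, we stop the algorithm at its round bound and count a failure.

\subsection{Proof of Lemma~\ref{lem:slackcolor}}\label{sec:slackcolor}

We use the multi-trials of~\cite{SW10}, with conflicts resolved by an order as in~\cite{CLP20}. Order $W$ by decreasing $s_v$, breaking ties by identifier. Let $d(v)$ be the current number of uncolored neighbors of $v$ in $W$.

In $\multitrial(x)$, an uncolored node $v\in W$ with $d(v)=0$ takes any color of its palette. Every other uncolored $v\in W$ claims each color of the color space independently with probability $x/s_v$. If possible, it takes a color of $\Psi(v)$ that it claims and no earlier neighbor claims. This keeps the coloring proper and takes $O(1)$ rounds. We call $\multitrial(x)$ only when
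\begin{equation}\label{eq:ratio}
d(v)\le s_v/(4x)\qquad\text{for all uncolored }v\in W .
\end{equation}

Under~\eqref{eq:ratio}, each color of $\Psi(v)$ is claimed by some earlier neighbor independently, with probability at most $1/4$. Since $|\Psi(v)|\ge s_v\ge\theta$, it has negligible probability that more than half of $\Psi(v)$ is claimed in this way. Let $X_v$ indicate that at most half is claimed and $v$ still fails. Given the claims of all earlier nodes,
\[
\Pr[X_v=1]\le(1-x/s_v)^{s_v/2}\le e^{-x/2}.
\]
So, up to negligible events, Lemma~\ref{lem:domination} shows that the new value of $d(v)$ is dominated by a binomial variable with parameters $d(v)$ and $e^{-x/2}$.

\slackcolor first repeats $\multitrial(1/(4\kappa))$, for which~\eqref{eq:ratio} holds by assumption. As long as $d(v)>s_v/32$, each call reduces $d(v)$ by a constant factor, except with probability $e^{-\Omega(s_v)}$. After $O(1)$ calls, \eqref{eq:ratio} holds for $x=8$.

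From then on, each call of $\multitrial(x)$ is followed by one with $x'=x\cdot\min\{\mu,2^{\lfloor x/8\rfloor}\}$. Let $b$ be the least integer above $s_v/(4x')$. The probability that at least $b$ neighbors $u$ of $v$ have $X_u=1$ is at most
\[
\binom{d(v)}{b}e^{-xb/2}\le\left(\frac{e\,x'}{x}\,e^{-x/2}\right)^{b}\le e^{-xb/4}\le\exp\!\left(-\frac{s_v}{16\mu}\right).
\]
The second inequality uses $e\cdot2^{x/8}\le e^{x/4}$ for $x\ge8$, and the third uses $x'\le\mu x$. This probability is negligible, so~\eqref{eq:ratio} holds for $x'$.

After $O(\log^*\mu)$ calls, $x$ grows by a factor $\mu$ in every call. After $O(\log_\mu\Delta)$ further calls we have $x>\Delta$. Then~\eqref{eq:ratio} forces $d(v)=0$ for all uncolored $v\in W$, and one more call colors them.\qed

\subsection{Large Colors}\label{sec:large}

As in~\cite[Section~5.3]{HNT21}, colors may have $\poly(n)$ bits. A node only sends colors of its own list, and only evaluates claims on colors of its own list. A receiver only tests colors for equality, with each other and with those of its list. So it suffices to send the image of a color under a random function into a set of size $\poly(n)$, taken from the receiver's tape. W.h.p.\ all these functions are injective on the at most $n(\Delta+1)$ colors of the input. There are still $2^{\poly(n)}$ inputs, so Lemma~\ref{lem:seeds} applies.

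\section{Refinements}\label{sec:refine}

\paragraph{Color and Time Tradeoffs}
We used $\Delta$ only as an upper bound on the degrees. Raising this bound gives results for all graphs, in which extra colors are needed only below the degree threshold.

\begin{corollary}
Every $n$-node graph of maximum degree $\Delta$ can be list colored w.h.p.\ in \CONGEST
\begin{enumerate}
\item[(a)] in $O(\log^* n)$ rounds, from lists of size $1+\max\{\Delta,\lceil\log^{1+1/\log^* n}n\rceil\}$, and
\item[(b)] in $O(\log\log n)$ rounds, from lists of size $1+\max\{\Delta,\lceil K\log n\rceil\}$, with $K$ as in Theorem~\ref{thm:tradeoff}.
\end{enumerate}
\end{corollary}

\paragraph{Limits}
We do not prove that the threshold of Theorem~\ref{thm:logstar} is optimal. An $O(\log^* n)$-round algorithm for $\Delta=\Theta(\log n)$ would, to our knowledge, be new even with $O(\Delta)$ colors. Some restriction on the degree is necessary, since randomized $O(\Delta)$-coloring requires $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta\log n\})$ rounds~\cite{BBD26}.

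\appendix

\section{Concentration Bounds}

\begin{lemma}[Chernoff bounds]
Let $X$ be a sum of independent variables in $[0,1]$, and let $\delta>0$. If $\E[X]\le A$, then $\Pr[X\ge(1+\delta)A]\le e^{-\min\{\delta,\delta^2\}A/3}$. If $\E[X]\ge A$, then $\Pr[X\le(1-\delta)A]\le e^{-\delta^2A/2}$.
\end{lemma}

In the next two lemmas, the $i$th variable is determined by the first $i$ steps of a random process, and its \emph{history} is the outcome of the first $i-1$ steps. Both lemmas are standard.

\begin{lemma}[Domination]\label{lem:domination}
Let $X_1,X_2,\dots$ be binary variables with $\Pr[X_i=1\mid\text{history}]\le\beta$ for every history. Then the sum of any $d$ of them is stochastically dominated by a binomial variable with parameters $d$ and $\beta$.
\end{lemma}

\begin{lemma}\label{lem:martingale}
Let $W_1,\dots,W_N\in[0,1]$ and $m_i=\E[W_i\mid\text{history}]$. For every $A>0$,
\[
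\Pr\Bigl[\textstyle\sum_i m_i\ge A\ \text{ and }\ \sum_i W_i\le A/2\Bigr]\le e^{-A/8}.
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-(1-1/e)x$, so $\E[e^{-W_i}\mid\text{history}]\le e^{-(1-1/e)m_i}$. Hence $\exp\bigl(\sum_i((1-1/e)m_i-W_i)\bigr)$ has mean at most $1$. On the event in question it is at least $e^{(1/2-1/e)A}\ge e^{A/8}$. Apply Markov's inequality.
\end{proof}

\section{Missing Proofs}\label{app:missing}

\subsection{Lemma~\ref{lem:acd}: Computing the Decomposition}

Let $\gamma=\eps/10$ and $D(u,v)=|N[u]\mathbin\triangle N[v]|$. The function $D$ satisfies the triangle inequality. We estimate it on each edge with the parity sketches of~\cite{KOR00}.

Let $R$ contain each identifier independently with probability $1/\Delta$. The parities of $|N[u]\cap R|$ and $|N[v]\cap R|$ differ with probability $\frac12\bigl(1-(1-2/\Delta)^{D(u,v)}\bigr)$. This is increasing in $D(u,v)$, and its values at $\gamma\Delta$ and $2\gamma\Delta$ differ by $\Omega(1)$. The ends of an edge read $O(\log n)$ such sets from the tape of the end with the smaller identifier, and exchange their parities. They can thus agree on whether to be \emph{friends}, so that w.h.p.\ they are friends if $D(u,v)\le\gamma\Delta$, and are not if $D(u,v)>2\gamma\Delta$.

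A \emph{core} node is a node with at least $(1-\gamma)\Delta$ friends. Let $\Gamma$ be the graph of the edges that join two friends, at least one of which is a core node. The almost-cliques are the components of $\Gamma$ that contain a core node. All other nodes form $\Vsp$.

\emph{Sparse nodes.}
Let $v$ not be a core node. If $|N(v)|\le(1-\gamma/4)\Delta$, then $\zeta_v=\Omega(\Delta)$. Otherwise $v$ has at least $3\gamma\Delta/4$ neighbors $u$ with $D(u,v)>\gamma\Delta$. Each of them has $|N(u)|\le|N(v)|+\gamma\Delta/4$, and so $|N(v)\setminus N[u]|\ge3\gamma\Delta/8$. Then $N(v)$ contains $\Omega(\Delta^2)$ non-edges, and again $\zeta_v=\Omega(\Delta)$.

\emph{Diameter.}
Let $u$ and $v$ be core nodes with $D(u,v)\le8\gamma\Delta$. Then $|N[u]\cup N[v]|<2(1-\gamma)\Delta$, so they have a common friend, and in fact $D(u,v)\le4\gamma\Delta$. On a path in $\Gamma$, consecutive core nodes are at most two edges apart, so their $D$-distance is at most $4\gamma\Delta$. By induction along the path, any two core nodes of an almost-clique $C$ have a common friend and $D$-distance at most $4\gamma\Delta$. Every other node of $C$ is a friend of a core node. So $C$ has diameter at most $4$ in $\Gamma$, and its nodes learn its smallest identifier in $O(1)$ rounds.

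\emph{Degrees and size.}
Every $u\in C$ is a core node $v$ or a friend of one. The node $v$ and its friends form at least $(1-\gamma)\Delta+1$ nodes of $C\cap N[v]$, and at most $2\gamma\Delta$ of them lie outside $N[u]$. Hence $|N(u)\cap C|\ge(1-3\gamma)\Delta$.

Now fix a core node $v\in C$. Every $u\in C$ has $D(u,v)\le6\gamma\Delta$, and so $|N[u]\cap N[v]|\ge(1-7\gamma)|N[v]|$. Each node of $N[v]$ lies in at most $\Delta+1$ closed neighborhoods. Double counting gives $|C|\le(\Delta+1)/(1-7\gamma)\le(1+\eps)\Delta$.\qed

\subsection{Lemma~\ref{lem:slack}: Slack from Sparsity and Discrepancy}

Fix $v$, and let $\overline m$ be the number of non-edges in $N(v)$. For $u\in N(v)$, put
\[
b_u=\frac{|L(u)\setminus L(v)|+|N(v)\setminus N[u]|}{\Delta}\le2,
\qquad\text{and let}\qquad
B=\sum_{u\in N(v)}b_u=\eta_v+\frac{2\overline m}{\Delta}.
\]
We have $\rho_v\le\Delta-|N(v)|+B$ and $s_v\ge\Delta-|N(v)|$. So it suffices to show that if $B\ge\mu\ln n$, then $s_v=\Omega(B)$ except with negligible probability.

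Define $\eta'$ and $\overline m'$ like $\eta_v$ and $\overline m$, but counting only idle neighbors. By the Chernoff bound, except with probability $e^{-\Omega(B)}$, the values $b_u$ of the neighbors that are not idle sum to at most $B/10$. In that case
\[
\eta'+\overline m'/\Delta\ \ge\ \eta_v+\overline m/\Delta-B/10\ \ge\ 2B/5 .
\]

Let $W_c=1$ if two neighbors of $v$ keep the color $c$, or if $c\notin L(v)$ and some neighbor keeps it. Otherwise let $W_c=0$. Then $s_v\ge\sum_cW_c$.

Expose the colors in order. Let $A\subseteq N(v)$ be a single node or a non-adjacent pair, whose members are fresh and have $c$ in their lists. By~\eqref{eq:q}, with probability at least $q^{|A|}/2$ the nodes of $A$ try $c$, while no other node in $N(v)$ or adjacent to $A$ does. The nodes of $A$ then keep $c$. These events are disjoint for different $A$. Since idle nodes are always fresh,
\[
\sum_c\E[W_c\mid\text{history}]=\Omega\Bigl(\eta'+\frac1{\Delta^2}\sum_{\{u,u'\}}|L(u)\cap L(u')|\Bigr),
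\]
where the last sum is over the non-adjacent pairs of idle neighbors of $v$. We have $|L(u)\cap L(u')|\ge\Delta-|L(u)\setminus L(v)|-|L(u')\setminus L(v)|$, and each node is in at most $\Delta$ pairs. So the second term in the parentheses is at least $\max\{0,\overline m'/\Delta-\eta'\}$. The two terms together are therefore at least $\max\{\eta',\overline m'/\Delta\}\ge B/5$. Lemma~\ref{lem:martingale} now gives $\sum_cW_c=\Omega(B)$, except with probability $e^{-\Omega(B)}$.\qed

\end{document}
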